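# Odd girth and the probability bound behind the Approximate S-Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\xi$ be a vector of independent uniform signs. Among the symmetric matrices $B$ whose off-diagonal entries are supported on a given non-bipartite graph, we show that the least value of $\Pr(\xi^TB\xi\le \operatorname{Tr}B)$ is $\frac12-\Theta(g^{-1/2})$, where $g$ is the length of a shortest odd cycle. The constants are absolute. The lower bound follows from a locality theorem: up to an error $O(r^{-1/2})$, the distribution function of $\xi^TB\xi-\operatorname{Tr}B$ is determined by the weighted neighbourhoods of radius $r$ in the graph of $B$, each known only up to sign switching. This rate is optimal.

*Keywords:* S-Lemma; Rademacher quadratic form; Odd girth; Switching

## 1. Introduction

Throughout, $\xi$ is uniformly distributed on $\{-1,1\}^n$. The *graph* of a real symmetric $n\times n$ matrix $B$ has vertices $1,\dots,n$ and an edge $ij$ whenever $i\ne j$ and $B_{ij}\neq0$. For a graph $G$ on these vertices, let $p(G)$ be the minimum of $\Pr(\xi^TB\xi\le\operatorname{Tr}B)$ over all $B$ whose graph is contained in $G$. We ask which sparsity patterns force the trace to be almost a median of $\xi^TB\xi$, and obtain the following answer.

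**Theorem 1.** *There is an absolute constant $C_1$ such that every non-bipartite graph $G$ satisfies*

$$\frac12-\frac{C_1}{\sqrt g}\;\le\; p(G)\;\le\;\frac12-\frac1{\sqrt{2\pi g}}, \tag{1}$$

*where $g$ is the odd girth of $G$, that is, the length of its shortest odd cycle.*

For instance, in a weighted graph of odd girth $g$, a uniformly random cut carries at least half of the total weight with probability at least $\frac12-C_1/\sqrt g$, whatever the size, degrees and weights.

Ben-Tal et al. [1] proved $p(G)\ge 1/(8n^2)$ on the way to their Approximate S-Lemma, and conjectured $p(G)\ge\frac14$. The bound was raised to $2^{-\lceil\log_2n\rceil}$ by Derinkuyu et al. [4], to $1/87$ by He et al. [7], and to $(2\sqrt3-3)/15>0.03$ by Veraar [9]. The last is the best published dimension-free bound known to us. The conjecture is false [10]: minus the $6\times6$ all-ones matrix gives $7/32$. By Theorem 1, it is true once the odd girth exceeds an absolute constant.

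Two earlier methods can use the pattern of $B$. The argument of [4], run on colour classes instead of single indices, gives $2^{-\lceil\log_2\chi(G)\rceil}$, which is at most $\frac14$ for non-bipartite $G$. If $G$ has no cycle of *either parity* shorter than $g$, then the products $\xi_i\xi_j$ on its edges are $(g-1)$-wise independent, and the theorem of Diakonikolas et al. [5] gives $\frac12-O(g^{-1/2}\log g)$. A single 4-cycle destroys this independence. Theorem 1 allows all even cycles and removes the logarithm.

The proof in [4] rests on the fact that *switching*, the replacement of $B$ by $QBQ$ with $Q$ a diagonal sign matrix, preserves the law of $\xi^TB\xi$. A matrix with a bipartite graph can be switched to its negative, apart from the diagonal. When the odd girth is large, this is possible near every vertex but not globally. We therefore prove a local version of switching invariance.

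Let $N_r(v)$ and $\tilde N_r(v)$ be the sets of vertices within distance $r$ of $v$ in the graphs of two symmetric $n\times n$ matrices $B$ and $\tilde B$. Call the matrices *$r$-equivalent* if there is a permutation $v\mapsto\tilde v$ of the vertices with the following property. For each $v$ there are a bijection $\theta:N_r(v)\to\tilde N_r(\tilde v)$ with $\theta(v)=\tilde v$, and signs $q_i\in\{-1,1\}$, such that

$$\tilde B_{\theta(i)\theta(j)}=q_iq_jB_{ij}\qquad\text{for all distinct } i,j\in N_r(v). \tag{2}$$

Both $\theta$ and the signs may depend on $v$.

**Theorem 2.** *There is an absolute constant $C_2$ such that, if $B$ and $\tilde B$ are $r$-equivalent for an integer $r\ge1$, then*

$$\sup_{t\in\mathbb R}\left|\Pr(\xi^TB\xi-\operatorname{Tr}B\le t)-\Pr(\xi^T\tilde B\xi-\operatorname{Tr}\tilde B\le t)\right|\le\frac{C_2}{\sqrt r}. \tag{3}$$

*For every $r\ge1$ there is an $r$-equivalent pair for which the left-hand side is at least $\sqrt{2/(\pi(2r+3))}$.*

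The nearest results we know are those of Diakonikolas et al. [6], who fix the matrix and weaken the independence of $\xi$, and of Bhattacharya et al. [2], who describe the limit laws of quadratic forms given by adjacency matrices.

## 2. Proof of the main results

Equivalent matrices give forms with the same low moments. This alone does not yield (3), because a form may have large atoms and coefficients on many scales. We split the form into a heavy part, which is kept exactly, and a light part, in which we use a Taylor expansion. Splittings of this general kind occur in [2,5,6]. Here the threshold is chosen by packing balls in the graph. The same packing shows that the form is spread out at the scale where the expansion stops being accurate. Four lemmas carry out this plan.

Since $\xi_i^2=1$, we may assume that all matrices have zero diagonal. For an edge $e=ij$ put $B_e=B_{ij}$ and $X_e=B_e\xi_i\xi_j$, and let

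$$f=\tfrac12\xi^TB\xi=\sum_eX_e .$$

The variables $X_e$ are orthogonal. For a vertex set $S$, the *cut* $\delta(S)$ is the set of edges with exactly one end in $S$.

The first lemma adapts the concentration inequality technique of Stein's method, as used by Chen and Shao [3], to switchings.

**Lemma 3.** *Let $\tau>0$, let $S_1,\dots,S_m$ be vertex sets, and let $V_a$ be the set of ends of the edges in $\delta(S_a)$. Put*

$$d_a=\Big(\sum_{e\in\delta(S_a)}B_e^2\Big)^{1/2},\qquad w_a=\min\{1,d_a^2/\tau^2\},\qquad W=\sum_aw_a .$$

*Suppose that $W>0$ and that*

(i) *each edge lies in at most two of the cuts $\delta(S_a)$;*

(ii) *for each $a$, the sum of $w_b$ over all $b$ with $V_a\cap V_b\ne\emptyset$ is at most $1$.*

*Then $\Pr(|f-t|\le\tau)\le1200/\sqrt W$ for every $t$.*

**Proof.** By scaling we may take $\tau=1$. Define

$$D_a=\sum_{e\in\delta(S_a)}X_e,\qquad c_a=\frac1{\max\{1,d_a\}},\qquad Y_a=c_a|D_a|\min\{|D_a|,1\},$$

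and $Y=\sum_aY_a$. Note that $c_a^2d_a^2=w_a$. Let $\psi(x)=\max\{-2,\min\{2,x-t\}\}$, and let $A$ be the event $|f-t|\le1$.

Changing the signs of the coordinates in $S_a$ preserves the law of $\xi$ and sends $(f,D_a)$ to $(f-2D_a,-D_a)$. Hence

$$\mathbb E\big[D_a\big(\psi(f)-\psi(f-2D_a)\big)\big]=2\,\mathbb E[D_a\psi(f)].$$

The integrand on the left is non-negative, and on $A$ it is at least $|D_a|\min\{|D_a|,1\}$. Multiply by $c_a$ and sum over $a$. Orthogonality and (i) give $\mathbb E(\sum_ac_aD_a)^2\le2\sum_ac_a^2d_a^2=2W$. Since $|\psi|\le2$, we obtain

$$\mathbb E[Y\mathbf 1_A]\le4\sqrt{2W}. \tag{4}$$

It remains to show that $Y$ is rarely small. Write $D_a=\sum_{i\in S_a}\xi_iL_i$, where $L_i=\sum_{j\notin S_a}B_{ij}\xi_j$. Every linear form $L$ in independent signs satisfies $\mathbb EL^4\le3(\mathbb EL^2)^2$. Using this first conditionally on the $L_i$, and then for each $L_i$, we get

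$$\mathbb ED_a^4\le3\,\mathbb E\Big(\sum_iL_i^2\Big)^2\le3\Big(\sum_i(\mathbb EL_i^4)^{1/2}\Big)^2\le9d_a^4 .$$

The Paley–Zygmund inequality gives $\Pr(|D_a|\ge d_a/2)\ge(3/4)^2/9=1/16$. Therefore $\mathbb EY_a\ge w_a/64$ and $\mathbb EY\ge W/64$.

Next, $Y_a\le D_a^2$ if $d_a\le1$, and $Y_a\le|D_a|/d_a$ otherwise. In both cases $\mathbb EY_a^2\le9w_a^2$. The variables $Y_a$ and $Y_b$ are independent when $V_a\cap V_b=\emptyset$, so (ii) yields

$$\operatorname{Var}Y\le\sum_{a,b:\,V_a\cap V_b\ne\emptyset}9w_aw_b\le9W.$$

By Chebyshev's inequality, $\Pr(Y<W/128)\le\min\{1,384^2/W\}\le384/\sqrt W$. Together with (4), this gives

$$\Pr(A)\le\frac{384}{\sqrt W}+\frac{128}{W}\cdot4\sqrt{2W}\le\frac{1200}{\sqrt W}.\qquad\square$$

We now choose the splitting. Fix an integer $k\ge1$ and put

$$\beta_i=\Big(\sum_jB_{ij}^2\Big)^{1/2},\qquad\mu(v)=\sum_{i\in N_2(v)}\beta_i^2 .$$

Call a vertex set *separated* if its members are pairwise at distance at least $7$, infinite distance being allowed. Define $\lambda\ge0$ by

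$$\lambda^2=\max\Big\{\min_{v\in U}\mu(v):\ U\text{ separated},\ |U|=k\Big\}, \tag{5}$$

with $\lambda=0$ if there is no such $U$. A vertex $v$ is *heavy* if $\mu(v)>\lambda^2$, and *light* otherwise. An edge is *heavy* if both its ends are heavy, and *light* otherwise. Write $f=h+y$, where $h$ is the sum of $X_e$ over the heavy edges and $y$ is the sum over the light edges. Finally, put

$$\sigma=\Big(\sum_{i\text{ light}}\beta_i^2\Big)^{1/2},\qquad\tau=\max\{\lambda,\ \sigma/\sqrt k\}. \tag{6}$$

**Lemma 4.** *If $\tau>0$, then $\Pr(|f-t|\le\tau)\le2400/\sqrt k$ for every $t$.*

**Proof.** Suppose first that $\tau=\lambda$. By (5) there is a separated set $\{v_1,\dots,v_k\}$ with $\mu(v_a)\ge\tau^2$ for all $a$. The sum of $B_e^2$ over the edges meeting $N_2(v_a)$ is at least $\mu(v_a)/2$. Each such edge lies in the cut of a uniformly random subset of $N_2(v_a)$ with probability $\frac12$. Hence some $S_a\subseteq N_2(v_a)$ has $d_a^2\ge\tau^2/4$. The sets $V_a\subseteq N_3(v_a)$ are pairwise disjoint, so Lemma 3 applies with $W\ge k/4$.

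Suppose now that $\tau=\sigma/\sqrt k>\lambda$. Use the sets $S_i=\{i\}$ with $i$ light. Condition (i) is clear. Since $\beta_i^2\le\mu(i)\le\lambda^2$, we have $w_i=\beta_i^2/\tau^2$, and so $W=k$. If $V_i$ meets $V_j$, then $j\in N_2(i)$. The sum in (ii) is therefore at most $\mu(i)/\tau^2\le1$, and Lemma 3 applies again. $\square$

For the next two lemmas, let $\tilde B$ be $r$-equivalent to $B$, with

$$r\ge15k+3. \tag{7}$$

Define $\tilde\beta$, $\tilde\mu$ and $\tilde f=\tilde h+\tilde y$ from $\tilde B$, using *the same number* $\lambda$ to decide which vertices are heavy.

The map $\theta$ in (2) is an isomorphism of the induced graphs on the two balls, and it preserves distance from the centre. The numbers $\beta_i$ and $\mu(i)$ depend only on the absolute values of the entries indexed by $N_3(i)$. Thus $\theta$ preserves these numbers on $N_{15k}(v)$, and with them the division of vertices and edges into heavy and light. In particular $\tilde\beta_{\tilde v}=\beta_v$ and $\tilde\mu(\tilde v)=\mu(v)$ for all $v$, so the two matrices have the same $\sigma$.

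**Lemma 5.** *Both $\mathbb E|y|^k$ and $\mathbb E|\tilde y|^k$ are at most $2\,k!\,(7\tau)^k$.*

**Proof.** The argument does not use (5), so it is enough to treat $y$. If $\tau=0$, then $\sigma=0$ and $y=0$. Assume $\tau>0$, and let $P$ be the coordinate projection onto the light vertices. Then $y=\frac12\xi^TR\xi$, where

$$R=B-(I-P)B(I-P)=PB+(I-P)BP .$$

The matrix $R$ has zero diagonal, and its Frobenius norm satisfies $\|R\|_F^2\le2\sigma^2\le2k\tau^2$.

To bound its operator norm, observe that $|(B^2)_{ij}|\le\beta_i\beta_j$, and that $(B^2)_{ij}=0$ unless $j\in N_2(i)$. For $x\in\mathbb R^n$ it follows that

$$\|BPx\|^2\le\sum_{\substack{i,j\text{ light}\\ j\in N_2(i)}}\frac{\beta_j^2x_i^2+\beta_i^2x_j^2}{2}\le\sum_{i\text{ light}}\mu(i)x_i^2\le\lambda^2\|x\|^2 .$$

Hence the eigenvalues $\rho_j$ of $R$ satisfy $|\rho_j|\le2\lambda\le2\tau$.

Realize $\xi$ as the vector of signs of a standard Gaussian vector $\gamma$. Then $y=\frac\pi4\mathbb E[\gamma^TR\gamma\mid\xi]$. We use Jensen's inequality, the identity $\sum_j\rho_j=0$, and the bound $-\log(1-x)\le x+x^2$ for $|x|\le\frac12$, to obtain

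$$\mathbb Ee^{\pm y/(2\pi\tau)}\le\mathbb Ee^{\pm\gamma^TR\gamma/(8\tau)}=\prod_j\Big(1\mp\frac{\rho_j}{4\tau}\Big)^{-1/2}\le\exp\frac{\|R\|_F^2}{32\tau^2}\le e^{k/16}.$$

The lemma follows because $|x|^k/k!\le e^x+e^{-x}$ and $2\pi e^{1/16}<7$. $\square$

We have no bound on the size of $h$. The next lemma makes such a bound unnecessary.

**Lemma 6.** *For all real $u$ and all integers $0\le\ell<k$,*

$$\mathbb E\big[e^{\mathrm iuh}y^\ell\big]=\mathbb E\big[e^{\mathrm iu\tilde h}\tilde y^\ell\big].$$

**Proof.** We first claim that, in either graph, a path with fewer than $k$ light edges stays at distance less than $15k$ from its first vertex.

Consider such a path in the graph of $B$, starting at $v$ and having at least one edge. By (5), a maximal separated set of heavy vertices has at most $k-1$ members. So the heavy vertices are covered by at most $k-1$ balls of radius $6$. On each ball, the distance from $v$ takes at most $13$ values. The path also has at most $2(k-1)$ light vertices, since each is an end of one of its light edges. The distance from $v$ therefore takes at most $15(k-1)$ values along the path. These values are consecutive integers starting at $0$, which proves the claim for $B$.

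If a path from $\tilde v$ violated the claim for $\tilde B$, we could stop it when it first reaches distance $15k$ and apply $\theta^{-1}$. The resulting path would violate the claim for $B$. Thus the claim holds in both graphs.

Now consider the entire functions $Z(s,z)=\mathbb Ee^{sh+zy}$ and $\tilde Z(s,z)=\mathbb Ee^{s\tilde h+z\tilde y}$. Their logarithms are analytic near the origin and vanish there. By multilinearity of joint cumulants, the coefficient of $s^az^\ell$ in $\log Z$, for $a+\ell\ge1$, is

$$\frac1{(a+\ell)!}\sum\kappa(X_{e_1},\dots,X_{e_{a+\ell}}). \tag{8}$$

The sum is over sequences of edges, with repetitions allowed, that have $a$ heavy terms and $\ell$ light terms. A joint cumulant vanishes when its arguments split into two non-empty families that are independent of each other. We may therefore keep only the sequences whose edges form a connected subgraph. Share each term of (8) equally among the vertices of its subgraph.

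Let $\ell<k$. By the claim, each sequence contributing to the share of $v$ lies in $N_{15k}(v)$, however large $a$ is. Likewise, each sequence contributing to the share of $\tilde v$ for $\tilde B$ lies in $\tilde N_{15k}(\tilde v)$. The map $\theta$ is a bijection between these two families of sequences, and it preserves the number of vertices. It also preserves the cumulants, because by (2)

$$\tilde B_{\theta(i)\theta(j)}\,\xi_{\theta(i)}\xi_{\theta(j)}=B_{ij}\,(q_i\xi_{\theta(i)})(q_j\xi_{\theta(j)}),$$

and the variables $q_i\xi_{\theta(i)}$ are independent uniform signs. Hence $v$ and $\tilde v$ have equal shares.

Summing over $v$, we see that $\log Z-\log\tilde Z$ is divisible by $z^k$ near the origin. The same is then true of $Z-\tilde Z=\tilde Z\,(e^{\log Z-\log\tilde Z}-1)$. Differentiating $\ell<k$ times at $z=0$ gives $\mathbb E[e^{sh}y^\ell]=\mathbb E[e^{s\tilde h}\tilde y^\ell]$ for small $s$. Both sides are entire in $s$, so they agree at $s=\mathrm iu$. $\square$

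We combine the lemmas through the following form of Esseen's smoothing inequality; see [8, Chapter V, Theorem 1]. There is an absolute constant $C_0$ such that, for any real random variables $f,\tilde f$ with characteristic functions $\varphi,\tilde\varphi$, and any $T>0$,

$$\sup_t|\Pr(f\le t)-\Pr(\tilde f\le t)|\le C_0\left(\int_{-T}^T\frac{|\varphi(u)-\tilde\varphi(u)|}{|u|}\,du+\sup_t\Pr\Big(|f-t|\le\frac1T\Big)\right). \tag{9}$$

**Proof of Theorem 2.** For $r<18$, inequality (3) holds as soon as $C_2\ge\sqrt{17}$. For $r\ge18$ take $k=\lfloor(r-3)/15\rfloor$, so that (7) holds and $k\ge r/32$.

In $\varphi(u)=\mathbb E[e^{\mathrm iuh}e^{\mathrm iuy}]$, replace $e^{\mathrm iuy}$ by its Taylor polynomial of degree $k-1$. The pointwise error is at most $|uy|^k/k!$. Do the same for $\tilde\varphi$. The two main terms agree by Lemma 6, and Lemma 5 gives

$$|\varphi(u)-\tilde\varphi(u)|\le4\,(7\tau|u|)^k .$$

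If $\tau=0$, the two laws coincide. Otherwise apply (9) with $T=1/(14\tau)$. The integral is at most $8\cdot2^{-k}/k$. An interval of length $28\tau$ is covered by $14$ intervals of length $2\tau$, so by Lemma 4 the last term is at most $14\cdot2400/\sqrt k$. This proves (3).

For the second assertion, we first note that

$$\text{if the graph of }B\text{ has no odd cycle shorter than }2r+3,\text{ then }B\text{ and }-B\text{ are }r\text{-equivalent.} \tag{10}$$

Indeed, no edge inside $N_r(v)$ has both ends at the same distance from $v$. Such an edge would give an odd closed walk, and hence an odd cycle, of length at most $2r+1$. So (2) holds with $\theta$ the identity and $q_i=(-1)^{\operatorname{dist}(v,i)}$.

Now let $B$ be the adjacency matrix of a cycle of length $g=2m+1\ge3$. The vector $(X_e)$ is uniform on the sign vectors with an even number of negative entries. Thus $f=g-2j$ with probability $2^{1-g}\binom gj$ for each even $j$, and $f$ never vanishes. Replacing $j$ by $g-j$ in the sum for $\Pr(f<0)$, we find

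$$|\Pr(f>0)-\Pr(f<0)|=2^{1-g}\left|\sum_{j=0}^m(-1)^j\binom gj\right|=4^{-m}\binom{2m}m\ge\sqrt{\frac2{\pi g}}, \tag{11}$$

where the last step is Wallis' inequality. For $g=2r+3$, the pair $B,-B$ has the required properties by (10) and (11). $\square$

**Proof of Theorem 1.** The lower bound is trivial for $g=3$ if $C_1\ge1$. For $g\ge5$ put $r=(g-3)/2\ge g/5$, and let the graph of $B$ be contained in $G$. By (10) and Theorem 2,

$$\Pr(f\le0)\ge\Pr(f\ge0)-\frac{C_2}{\sqrt r}\ge1-\Pr(f\le0)-\frac{\sqrt5\,C_2}{\sqrt g}.$$

This gives the lower bound in (1).

For the upper bound, let $B$ have entries $1$ on the edges of a shortest odd cycle of $G$, and $0$ elsewhere. By (11), one of $\Pr(f\le0)$ and $\Pr(-f\le0)$ is at most $\frac12-1/\sqrt{2\pi g}$. $\square$

The same proof shows that, under the hypothesis of Theorem 1, the whole distribution of $\xi^TB\xi$ is symmetric about $\operatorname{Tr}B$ up to an error $O(g^{-1/2})$ in the distribution function. For matrices with zero diagonal, this statement and the lower bound in (1) extend to any independent symmetric coordinates. One conditions on their absolute values, which rescales the entries of $B$ and creates no new edges.

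The constants produced by our proof are large, and we have not optimized them. Theorem 1 thus improves on [9] only for large odd girth, and it does not change the error bound of the Approximate S-Lemma for unrestricted data. We do not know whether odd cycles are asymptotically the worst patterns, that is, whether $p(G)\ge\frac12-(1+o(1))/\sqrt{2\pi g}$ as $g\to\infty$.
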